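# EVALUATION OUTSIDE THE DOMAIN IN A HYBRID EXTRAGRADIENT SCHEME: EXACT CONDITIONS FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract** Deepho's hybrid extragradient scheme for split variational inclusions applies an inverse strongly monotone mapping $D_2$, given only on a closed convex set $C$, at points that may lie outside $C$. We ask how the missing values may be supplied. We consider all rules that take the value of $D_2$ at the nearest point of $C$ and add a correction depending only on the point and its projection. In Hilbert spaces of dimension at least two, with normalized steps $\xi L,\ \mu_1/\eta_1,\ \mu_2/\eta_2$ in $(0,2)$, the scheme converges on every problem if and only if the correction is normal to $C$ with coefficient in an explicit closed interval. With no correction, the condition is
$$(4-\xi L)\Big(4-\frac{\mu_1}{\eta_1}-\frac{\mu_2}{\eta_2}\Big)\ge4,$$
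and it is already exact when $C$ is a ball. When it holds, Deepho's convergence test $\|y_n-z_n\|\to0$ is automatic. When it fails, unbounded iterates in $\mathbb R^3$ can pass the test. In that range $\|y_n-z_n\|=o(\sqrt{\alpha_n})$ still guarantees convergence to the viscosity solution, and $O(\sqrt{\alpha_n})$ does not.

**MSC:** 47H09; 47H10; 47J25

**Keywords:** hybrid extragradient method; split variational inclusion; general system of variational inequalities; extension of monotone mappings; sharp step size condition

## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, and $P_C$ is the metric projection. We write $Fix(S)$ for the fixed point set of a mapping $S$.

Let $D_i:C\to H_1$ be $\eta_i$-inverse strongly monotone and let $\mu_i>0$, $i=1,2$. The general system of variational inequalities of Ceng, Wang and Yao [1] asks for $(x^*,y^*)\in C\times C$ with
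$$\langle\mu_1D_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\mu_2D_2x^*+y^*-x^*,x-y^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$
The case $D_1=D_2$ is due to Verma [2]. The first components of the solutions form the set $\mathcal G=Fix(G)$, where
$$G=P_C(I-\mu_1D_1)P_C(I-\mu_2D_2):C\to C.$$

Let $B_i$ be maximal monotone on $H_i$, with resolvent $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$. Let $A:H_1\to H_2$ be bounded and linear, and put $L=\|A\|^2$. The split variational inclusion [3] has the solution set $\bar\Gamma=\{x:0\in B_1x,\ 0\in B_2(Ax)\}$. Byrne et al. [4] solved it by iterating
$$T=J_\lambda^{B_1}\big(I+\xi A^*(J_\lambda^{B_2}-I)A\big),$$
and Kazmi and Rizvi [5] added a fixed point constraint and a viscosity term.

Deepho [6] joined this step to a scheme for (1.1) in the style of Yao, Liou and Kang [7]. Given a $k$-strict pseudocontraction $S:C\to C$, a $\rho$-contraction $K:C\to C$ and $x_0\in C$, the iteration is
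$$\begin{cases}z_n=Tx_n,\\ u_n=P_C(z_n-\mu_2D_2z_n),\\ y_n=\alpha_nKx_n+(1-\alpha_n)P_C(u_n-\mu_1D_1u_n),\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n.\end{cases}\tag{1.2}$$
The control sequences lie in $[0,1]$ and satisfy

(C1) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;

(C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C3) $\liminf\beta_n>0$ and $\liminf\delta_n>0$.

The set $\Omega=Fix(S)\cap\bar\Gamma\cap\mathcal G$ is assumed nonempty. The target is the viscosity solution, that is, the unique point $\bar x=P_\Omega K\bar x$.

**Theorem D** [6] *Assume in addition that $0<\xi L<1$, $0<\mu_i<2\eta_i$, $\rho<\frac12$ and $\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0$. Then $x_n\to\bar x$ if and only if $\|y_n-z_n\|\to0$.*

Joining the two methods creates a difficulty that neither has alone. The mapping $T$ need not send $C$ into $C$, so $D_2z_n$ may be undefined. The argument in [6] uses inverse strong monotonicity at $z_n$, and thus treats $D_2$ as having this property outside $C$ too. Under that reading, formulas (3.36), (3.37) and (3.44) of [6] already imply $\|y_n-z_n\|\to0$. This suggests the following question.

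> If $D_2$ is available only on $C$, which ways of supplying $D_2z_n$ make (1.2) converge, and what does the test $\|y_n-z_n\|\to0$ then tell us?

We call any mapping $E:H_1\times H_1\to H_1$ with $E(p,p)=0$ a *rule*. No continuity is required. From now on, $D_2z_n$ in (1.2) is replaced by $\widehat D_2z_n$, where
$$\widehat D_2z=D_2P_Cz+E(z,P_Cz).\tag{1.3}$$
The main examples are
$$E_\sigma(z,p)=\frac{1-\sigma}{\mu_2}(z-p),\qquad\sigma\in\mathbb R,\tag{1.4}$$
for which (1.3) has the form of Robinson's normal map [8]. Four values have a direct meaning.

- $\sigma=1$ gives $E=0$, the *nearest point rule*.
- $\sigma=0$ replaces $z_n$ by $P_Cz_n$ in the whole second line of (1.2).
- $\sigma=1-\mu_2/(2\eta_2)$ gives $I-2\eta_2\widehat D_2=(I-2\eta_2D_2)P_C$, so $\widehat D_2$ is again $\eta_2$-inverse strongly monotone.
- $\sigma=-1$ reflects $z_n$ through $P_Cz_n$, as in the splitting of Davis and Yin [9].

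Put
$$r=\xi L,\qquad s_1=\mu_1/\eta_1,\qquad s_2=\mu_2/\eta_2,$$
and assume throughout that $r,s_1,s_2\in(0,2)$. Define
$$\sigma_-=-\tfrac12\sqrt{(4-r)(2-s_2)},\qquad\sigma_+=\min\Big\{1,\ \tfrac12\sqrt{(4-r)(4-s_1-s_2)}\Big\}.\tag{1.5}$$
For $\dim H_1\ge2$, Theorem 3.1 shows that a rule gives convergence on every problem exactly when each of its values has the form (1.4) with $\sigma\in[\sigma_-,\sigma_+]$. For the nearest point rule this means
$$(4-r)(4-s_1-s_2)\ge4.\tag{1.6}$$
This condition couples the three steps. It fails on part of the range of Theorem D, for example whenever $s_1+s_2\ge3$. Theorem 3.2 finds the rate of decay of $\|y_n-z_n\|$ that guarantees convergence for the rules $E_\sigma$, $\sigma\le1$. Theorem 3.3 describes how the nearest point rule depends on $C$.

The closest general results concern compositions of averaged mappings. Their constants were found in [10, 11], shown to be tight by planar geometry in [12], and extended to longer steps in [13, 14]. This theory covers the second and third rules above, for which convergence is standard. It does not cover $D_2P_C$, which need not be monotone. For example, if $C=\mathbb R\times(-\infty,0]$, $D_2$ is the projection onto $\mathbb R(1,-1)$ and $v=(1,2)$, then $\langle D_2P_Cv-D_2P_C0,v\rangle=-\frac12$.

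Other methods deal with the domain in different ways. Later work on split inclusions, such as [15], takes the single-valued mappings to be defined on the whole space. Tseng [16] stays in the domain by an extra projection. The subgradient extragradient method [17] evaluates outside $C$ and needs only Lipschitz continuity there. Corollary 4.3 shows that (1.2) has no such tolerance. We know of no earlier classification of rules or condition of the type (1.6). The passage from our one-step estimate to strong convergence follows the viscosity technique of Maingé [18].

## 2. Preliminaries

A mapping $D$ is *$\eta$-inverse strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge\eta\|Dx-Dy\|^2$ on its domain. When $\eta=1$ it is *firmly nonexpansive*. A mapping $S$ is a *$k$-strict pseudocontraction*, $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2.$$
By Minty's theorem, the firmly nonexpansive self-maps of a Hilbert space are exactly the resolvents of maximal monotone mappings. If $J$ is firmly nonexpansive, so is $I-J$. The projection $P_C$ is firmly nonexpansive, and for $p=P_Cz$ and $x\in C$,
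$$\langle z-p,x-p\rangle\le0,\qquad\|x-z\|^2\ge\|x-p\|^2+\|z-p\|^2.\tag{2.1}$$
See [19] for these facts.

We use the positive numbers
$$b_0=1-\frac r2,\qquad b_1=1-\frac{s_1}2,\qquad b_2=1-\frac{s_2}2.$$
In this notation, $\sigma_-=-\sqrt{(1+b_0)b_2}$ and $\sigma_+=\min\{1,\sqrt{(1+b_0)(b_1+b_2)}\}$.

The first lemma is the usual forward–backward estimate with a perturbation.

**Lemma 2.1.** *Let $h>0$, $\|g\|^2\le h\langle g,v\rangle$ and $\|v'\|^2\le\langle v-g+c,v'\rangle$. Then*
$$\|v'\|^2\le\|v\|^2-\Big(1-\frac h2\Big)\|v-v'\|^2+2\langle c,v'\rangle.$$

*Proof.* The last hypothesis gives
$$\|v'\|^2\le\|v\|^2-\|v-v'\|^2-2\langle g,v'\rangle+2\langle c,v'\rangle.$$
Moreover, $-2\langle g,v'\rangle\le-\frac2h\|g\|^2+2\langle g,v-v'\rangle\le\frac h2\|v-v'\|^2$. ■

With $c=0$, the lemma shows that $P_C(I-\mu_iD_i)$ and $G$ are nonexpansive on $C$.

**Lemma 2.2.** *(i) (cf. [4]) $T$ is nonexpansive. If $x^*\in\bar\Gamma$, then $Fix(T)=\bar\Gamma$ and*
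$$\|Tx-x^*\|^2\le\|x-x^*\|^2-b_0\|x-Tx\|^2,\qquad\forall x\in H_1.$$
*(ii) Let $J,N:H_1\to H_1$ be firmly nonexpansive. For $H_2=H_1$ and $A=\sqrt L\,I$, there are maximal monotone $B_1,B_2$ such that $T=J(I-rN)$ and $\bar\Gamma=Fix(J)\cap N^{-1}(0)$.*

*Proof.* (i) The mapping $F=A^*(I-J_\lambda^{B_2})A$ is $\frac1L$-inverse strongly monotone, and clearly $\bar\Gamma\subseteq Fix(T)$. Lemma 2.1 with $h=r$ and $c=0$ gives nonexpansiveness and the inequality. If $Tx=x$, then $-\xi Fx\in\lambda B_1x$, so
$$0\ge\langle Fx,x-x^*\rangle\ge\|(I-J_\lambda^{B_2})Ax\|^2.$$
Hence $0\in B_2(Ax)$, $Fx=0$ and $0\in B_1x$.

(ii) By Minty's theorem, choose $B_1,B_2$ with $J_\lambda^{B_1}=J$ and $J_\lambda^{B_2}=I-\sqrt L\,N(\cdot/\sqrt L)$. ■

**Lemma 2.3.** [7, 20] *Let $S$ be a $k$-strict pseudocontraction of a closed convex set into itself.*

*(i) $Fix(S)$ is closed and convex.*

*(ii) If $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $Sv=v$.*

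*(iii) If $\gamma,\delta\ge0$ and $(\gamma+\delta)k\le\gamma$, then $\gamma I+\delta S$ is $(\gamma+\delta)$-Lipschitz.*

In particular $\Omega$ is closed and convex, so $\bar x$ is well defined for every $\rho<1$.

**Lemma 2.4.** (cf. [21]) *Let $a_n,d_n\ge0$, let $\theta_n\in[0,1]$ satisfy $\theta_n\to0$ and $\sum\theta_n=\infty$, and let $\{\pi_n\}$ be bounded. Suppose that*
$$a_{n+1}\le(1-\theta_n)a_n+\theta_n\pi_n-d_n,$$
*and that $\limsup\pi_n\le0$ along every subsequence on which $d_n\to0$. Then $a_n\to0$.*

*Proof.* Fix $\varepsilon>0$. If $\theta_n(\pi_n-\varepsilon)>d_n$ along a subsequence, then $d_n\to0$ and $\pi_n>\varepsilon$ along it, which is excluded. Thus $a_{n+1}-\varepsilon\le(1-\theta_n)(a_n-\varepsilon)$ for large $n$, and $\limsup a_n\le\varepsilon$. ■

**Lemma 2.5.** [22] *Let $c\in C$, and let $\mathcal K$ be the tangent cone of $C$ at $c$, that is, the closure of $\bigcup_{t>0}(C-c)/t$. Then for each $v\in H_1$,*
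$$P_C(c+tv)=c+tP_{\mathcal K}v+o(t)\qquad(t\downarrow0).$$

The remainder is zero if $C$ and $c+\mathcal K$ coincide in a ball about $c$ that contains $c+tv$, because both projections then lie in that ball.

## 3. Main Results

Fix $H_1$ and the positive numbers $\lambda,\xi,L,\mu_i,\eta_i$, with $r,s_1,s_2\in(0,2)$. An *instance* is a choice of $H_2,C,A,B_i,D_i,S,K$ as in Section 1 with $\Omega\ne\emptyset$, together with controls satisfying (C1)–(C3) and a point $x_0\in C$. Any $\rho\in[0,1)$ is allowed, and the last assumption of Theorem D is not imposed. An instance *stalls* if $\{x_n\}$ is constant and $x_0\notin\Omega$.

For a rule $E$, put
$$W=P_C(I-\mu_1D_1)P_C(I-\mu_2\widehat D_2)T:C\to C,$$
and write $W_\sigma$ when $E=E_\sigma$.

**Theorem 3.1.** *Let $\dim H_1\ge2$ and let $E$ be a rule. The following are equivalent.*

*(a) In every instance, $x_n\to\bar x$ strongly.*

*(b) No instance stalls.*

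*(c) For all $z\ne p$ there is $\sigma=\sigma(z,p)\in[\sigma_-,\sigma_+]$ such that $E(z,p)=E_\sigma(z,p)$.*

*When they hold, $\|y_n-z_n\|\to0$ in every instance. The implication (c)$\Rightarrow$(a) holds in any dimension.*

*Proof.* Clearly (a) implies (b). Steps 1–3 prove (c)$\Rightarrow$(a), and Steps 4–6 prove (b)$\Rightarrow$(c).

**Step 1. An estimate for one iteration.**

Let $\sigma\le1$, $x\in C$, $x^*\in\bar\Gamma\cap\mathcal G$ and $y^*=P_C(x^*-\mu_2D_2x^*)$. Put
$$z=Tx,\qquad p=P_Cz,\qquad\nu=z-p,$$
$$u=P_C(p+\sigma\nu-\mu_2D_2p),\qquad\tilde u=u+x^*-y^*,\qquad w=P_C(u-\mu_1D_1u)=W_\sigma x.$$
We claim that
$$\|w-x^*\|^2\le\|x-x^*\|^2-b_0\|x-p\|^2-\mathcal Q,\tag{3.1}$$
where
$$\mathcal Q=(1+b_0)\|\nu\|^2+b_2\|\tilde u-p\|^2+b_1\|\tilde u-w\|^2-2\sigma\langle\nu,\tilde u-p\rangle.\tag{3.2}$$

Since $x\in C$, Lemma 2.2(i) and (2.1) give
$$\|z-x^*\|^2\le\|x-x^*\|^2-b_0\|x-p\|^2-b_0\|\nu\|^2.\tag{3.3}$$
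Next apply Lemma 2.1 with $h=s_2$ and
$$v=p-x^*,\qquad v'=u-y^*,\qquad g=\mu_2(D_2p-D_2x^*),\qquad c=\sigma\nu.$$
Its hypotheses hold because $p,x^*\in C$ and $P_C$ is firmly nonexpansive. We obtain
$$\|\tilde u-x^*\|^2\le\|p-x^*\|^2+2\sigma\langle\nu,p-x^*\rangle-b_2\|\tilde u-p\|^2+2\sigma\langle\nu,\tilde u-p\rangle.$$
Since $\langle\nu,p-x^*\rangle\ge0$ and $\sigma\le1$, the first two terms on the right add up to at most $\|z-x^*\|^2-\|\nu\|^2$. Therefore
$$\|\tilde u-x^*\|^2\le\|z-x^*\|^2-\|\nu\|^2-b_2\|\tilde u-p\|^2+2\sigma\langle\nu,\tilde u-p\rangle.\tag{3.4}$$
Finally, $x^*=P_C(y^*-\mu_1D_1y^*)$, so Lemma 2.1 with $h=s_1$, $v=u-y^*$, $v'=w-x^*$ and $c=0$ gives
$$\|w-x^*\|^2\le\|\tilde u-x^*\|^2-b_1\|\tilde u-w\|^2.\tag{3.5}$$
Adding (3.3)–(3.5) proves (3.1).

We also have $2\sigma\langle\nu,\tilde u-p\rangle\le\frac{b_2}2\|\tilde u-p\|^2+\frac{2\sigma^2}{b_2}\|\nu\|^2$. With $b=\frac14\min\{b_0,b_1,b_2\}$, it follows that
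$$\|w-x^*\|^2\le\|x-x^*\|^2-b\big(\|x-p\|^2+\|p-w\|^2\big)+\frac{2\sigma^2}{b_2}\|\nu\|^2.\tag{3.6}$$

**Step 2. Two sufficient conditions for convergence.**

Put $p_n=P_Cz_n$, $\nu_n=z_n-p_n$ and $w_n=Wx_n$. Suppose that $E(z_n,p_n)=E_{\sigma_n}(z_n,p_n)$ for a bounded sequence $\sigma_n\le1$. We show that $x_n\to\bar x$ and $\|y_n-z_n\|\to0$ under either of these conditions:

(H1) $\|w_n-\bar x\|^2\le\|x_n-\bar x\|^2-b_0\|x_n-p_n\|^2$ for all $n$;

(H2) $\|\nu_n\|^2\le\varepsilon_n\alpha_n$ for large $n$, where $0\le\varepsilon_n\to0$.

After discarding finitely many terms, we may assume that the condition in force holds for all $n$ and that $\beta_n,\delta_n$ are bounded away from zero. Put $a_n=\|x_n-\bar x\|^2$ and $M=\sup_n2\sigma_n^2/b_2$. Under (H1), let $\Delta_n=a_n-\|w_n-\bar x\|^2$ and $\varepsilon_n=0$. Under (H2), let $\Delta_n=b(\|x_n-p_n\|^2+\|p_n-w_n\|^2)$ and use (3.6). In both cases $\Delta_n\ge0$ and
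$$\|w_n-\bar x\|^2\le a_n-\Delta_n+M\varepsilon_n\alpha_n.\tag{3.7}$$
By Lemma 2.3(iii), $V_n=(\gamma_nI+\delta_nS)/(1-\beta_n)$ is nonexpansive. It fixes $\bar x$, so
$$a_{n+1}\le\beta_na_n+(1-\beta_n)\|y_n-\bar x\|^2-\beta_n(1-\beta_n)\|x_n-V_ny_n\|^2.\tag{3.8}$$

Since $\|Kx_n-\bar x\|^2\le\rho a_n+\|K\bar x-\bar x\|^2/(1-\rho)$, convexity and (3.7) give a constant $M'$ such that
$$\|y_n-\bar x\|^2\le(1-(1-\rho)\alpha_n)a_n+\alpha_nM'.$$
By (3.8), $a_{n+1}\le\max\{a_n,M'/(1-\rho)\}$. Thus $\{x_n\},\{z_n\},\{p_n\},\{w_n\}$ and $\{y_n\}$ are bounded.

The inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$, with $v'=\alpha_n(K\bar x-\bar x)$, gives
$$\|y_n-\bar x\|^2\le\alpha_n\rho^2a_n+(1-\alpha_n)\|w_n-\bar x\|^2+2\alpha_n\langle K\bar x-\bar x,y_n-\bar x\rangle.$$
Together with (3.7) and (3.8), this yields the recursion of Lemma 2.4 with
$$\theta_n=(1-\rho^2)(1-\beta_n)\alpha_n,\qquad\pi_n=\frac{M\varepsilon_n+2\langle K\bar x-\bar x,y_n-\bar x\rangle}{1-\rho^2},$$
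$$d_n=(1-\beta_n)\big[(1-\alpha_n)\Delta_n+\beta_n\|x_n-V_ny_n\|^2\big].$$

Consider a subsequence on which $d_n\to0$. Along it, $\Delta_n\to0$ and $x_n-V_ny_n\to0$. We claim that along it also
$$\nu_n\to0,\qquad x_n-p_n\to0,\qquad p_n-w_n\to0.\tag{3.9}$$
Under (H2) this is immediate. Under (H1) we first get $x_n-p_n\to0$. Then (2.1) and boundedness give
$$\|\nu_n\|^2\le\|z_n-\bar x\|^2-\|p_n-\bar x\|^2\le\|x_n-\bar x\|^2-\|p_n-\bar x\|^2\to0.$$
Now (3.6) gives $b\|p_n-w_n\|^2\le\Delta_n+M\|\nu_n\|^2\to0$, which proves (3.9).

By (3.9), $x_n-Tx_n\to0$ and $y_n-x_n\to0$ along the subsequence. Since
$$\|w_n-Gx_n\|\le|\sigma_n|\|\nu_n\|+\|p_n-x_n\|,\qquad\delta_n\|y_n-Sy_n\|\le\|y_n-V_ny_n\|,$$
we also have $x_n-Gx_n\to0$ and $y_n-Sy_n\to0$. By Lemmas 2.2(i) and 2.3(ii), every weak cluster point of this subsequence of $\{y_n\}$ lies in $\Omega$. As $\bar x=P_\Omega K\bar x$, it follows that $\limsup\pi_n\le0$ along the subsequence.

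Lemma 2.4 gives $x_n\to\bar x$. Then $z_n=Tx_n\to\bar x$, and (3.7) gives $y_n\to\bar x$.

**Step 3. Proof that (c) implies (a).**

By Steps 1 and 2, it suffices to show that $\mathcal Q\ge0$ for $\sigma\in[\sigma_-,\sigma_+]$. This is clear if $\nu=0$. Otherwise put $\tau=\langle\nu,\tilde u-p\rangle/\|\nu\|$, so that $\|\tilde u-p\|\ge|\tau|$. If $\sigma\tau\le0$, every term of (3.2) is nonnegative.

If $\sigma<0$ and $\tau<0$, then $\sigma^2\le(1+b_0)b_2$ gives
$$\mathcal Q\ge(1+b_0)\|\nu\|^2+b_2\tau^2-2\sigma\tau\|\nu\|\ge0.$$

If $\sigma>0$ and $\tau>0$, we use $w\in C$. By (2.1), $\langle\nu,\tilde u-w\rangle\ge\tau\|\nu\|$, so $\|\tilde u-w\|\ge\tau$. Since $\sigma^2\le(1+b_0)(b_1+b_2)$,
$$\mathcal Q\ge(1+b_0)\|\nu\|^2+(b_1+b_2)\tau^2-2\sigma\tau\|\nu\|\ge0.$$

**Step 4. Two ways to obtain a stalling instance.**

Suppose that $C,T,D_1,D_2$ are given. Let $x^*\in\bar\Gamma\cap\mathcal G$, $x\in C$ and $w=Wx$.

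If $w=x\notin\bar\Gamma$, take $S=I$, $K\equiv x$ and $x_0=x$. This instance stalls for all controls.

If $\|w-x^*\|>\|x-x^*\|$, define
$$Sv=P_C\Big(x^*+\frac{\langle v-x^*,w-x^*\rangle}{\|w-x^*\|^2}(x-x^*)\Big).$$
This mapping is nonexpansive, $Sx^*=x^*$ and $Sw=x$. Take $K\equiv w$, $\alpha_n=1/(n+2)$, $\gamma_n=0$, $\beta_n=\delta_n=\frac12$ and $x_0=x$. Then $y_n=w$ and $x_n=x$ for all $n$. Since $W$ fixes every point of $\Omega$, we have $x\notin\Omega$, so the instance stalls.

**Step 5. A ray on which $W_\sigma$ expands.**

Fix orthonormal vectors $e_1,e_2$ and put
$$e(\varphi)=\cos\varphi\,e_1+\sin\varphi\,e_2,\qquad M_\varphi=\{v\in H_1:\langle v,e(\varphi+\tfrac\pi2)\rangle\le0\}.$$
For $0<|\varphi|\le\pi/2$, let $\Pi_\varphi$ be the orthogonal projection onto $\mathbb R(e_1-e(\varphi))$. Then
$$\Pi_\varphi e_1=-\Pi_\varphi e(\varphi)=\tfrac12(e_1-e(\varphi)).$$
Let $C$ contain $0$ and a point $y^*$. For $\psi\in(0,\pi/2)$ and $\chi\in\{0,1\}$, define
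$$T=P_{\partial M_\psi}(I-r\Pi_\psi),\qquad\mu_2D_2v=s_2\Pi_\varphi v-y^*,\qquad\mu_1D_1v=\chi s_1\Pi_\varphi(v-y^*)+y^*.\tag{3.10}$$
Lemma 2.2(ii) realizes this $T$. Each $D_i$ is $\eta_i$-inverse strongly monotone, and $0\in\bar\Gamma\cap\mathcal G$. Also
$$Te_1=\kappa e(\psi),\qquad\kappa=1-b_0(1-\cos\psi)\in(\cos\psi,1).$$

Let $\mathcal K_0,\mathcal K_1$ be the tangent cones of $C$ at $0$ and $y^*$. Suppose that $\mathcal K_0=V\cap M_0$, where $V$ is a closed subspace containing $e_1,e_2$. By Lemma 2.5, the point $x_t=P_C(te_1)$ equals $te_1+o(t)$. For this point,
$$p=t\kappa\cos\psi\,e_1+o(t),\qquad p+\sigma\nu-\mu_2D_2p=y^*+t\kappa m+o(t),$$
where
$$m=\cos\psi\,\big(b_2e_1+(1-b_2)e(\varphi)\big)+\sigma\sin\psi\,e_2.$$
All the mappings involved are Lipschitz. Two more applications of Lemma 2.5 therefore give
$$W_\sigma x_t=t\omega+o(t),\qquad\omega=\kappa P_{\mathcal K_0}(I-\chi s_1\Pi_\varphi)P_{\mathcal K_1}m.\tag{3.11}$$
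If $\varphi$ is a fixed multiple of $\psi$ and $\psi\downarrow0$, then
$$\kappa\langle m,e(\varphi)\rangle=1-\frac{1+b_0}2\psi^2-\frac{b_2}2\varphi^2+\sigma\psi\varphi+O(\psi^4).\tag{3.12}$$

*Case A: $\sigma_+<\sigma\le1$.* Take $\chi=1$ and $\varphi=\sigma\psi/(b_1+b_2)$. For $R>0$ let
$$y^*=-Re(\varphi/2),\qquad C=M_0\cap(y^*+M_\varphi).$$
Within distance $R\sin(\varphi/2)$ of $0$ and of $y^*$, the set $C$ coincides with $M_0$ and with $y^*+M_\varphi$, respectively. Thus $\mathcal K_0=M_0$ and $\mathcal K_1=M_\varphi$. For small $\psi$,
$$\langle m,e(\varphi+\tfrac\pi2)\rangle=\sigma\sin\psi\cos\varphi-b_2\cos\psi\sin\varphi=b_1\varphi+O(\psi^3)>0,$$
so $P_{\mathcal K_1}m=\langle m,e(\varphi)\rangle e(\varphi)$, with a positive coefficient. Moreover,
$$P_{M_0}(I-s_1\Pi_\varphi)e(\varphi)=P_{M_0}\big(b_1e(\varphi)+(1-b_1)e_1\big)=\big(1-b_1(1-\cos\varphi)\big)e_1.$$
By (3.12), $\omega=\Lambda e_1$ with
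$$\Lambda=1+\frac12\Big(\frac{\sigma^2}{b_1+b_2}-(1+b_0)\Big)\psi^2+O(\psi^4).$$
Hence $\Lambda>1$ for all sufficiently small $\psi$.

*Case B: $\sigma<\sigma_-$.* Take $\chi=0$, $\varphi=\sigma\psi/b_2<0$, $C=M_0$ and $y^*=-Re_2$. Then $\mathcal K_0=M_0$, $\mathcal K_1=H_1$ and $m\in M_0$, so $\omega=\kappa m$. By (3.12), for small $\psi$,
$$\|\omega\|\ge\kappa\langle m,e(\varphi)\rangle=1+\frac12\Big(\frac{\sigma^2}{b_2}-(1+b_0)\Big)\psi^2+O(\psi^4)>1.$$

In both cases fix such a $\psi$. The set $C$ contains $[0,\infty)e_1$. Near $0$ and $y^*$ it agrees with its translated tangent cones on balls whose radii are proportional to $R$. Given any $t_0>0$, we may therefore choose $R$ so large that all remainders vanish for $0\le t\le t_0$:
$$T(te_1)=t\kappa e(\psi),\qquad P_CT(te_1)=t\kappa\cos\psi\,e_1,\qquad W_\sigma(te_1)=t\omega.\tag{3.13}$$
Here $\omega\in\operatorname{span}\{e_1,e_2\}$, $\|\omega\|>1$, and $\psi,\kappa,\omega$ do not depend on $t_0$.

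**Step 6. Proof that (b) implies (c).**

Suppose that (c) fails at a pair $z\ne p$. Put $\nu=z-p$ and $q=z-\mu_2E(z,p)$.

First assume that $q-z$ is a nonpositive multiple of $\nu$. Then $E(z,p)=E_\sigma(z,p)$ for some $\sigma\le1$ outside $[\sigma_-,\sigma_+]$. Apply Step 5 with $e_2=\nu/\|\nu\|$ and $t=t_0=\|\nu\|/(\kappa\sin\psi)$. Translate the construction so that its origin is
$$x^*=p-t\kappa\cos\psi\,e_1.$$
The translated $T$ is still realized by Lemma 2.2(ii). For $x=x^*+te_1$ we have $Tx=z$ and $P_Cz=p$. Hence $Wx=W_\sigma x=x^*+t\omega$, and Step 4 gives a stalling instance.

Now assume that $q-z$ is not a nonpositive multiple of $\nu$. The open set
$$\{e:\langle e,\nu\rangle>0,\ \langle e,q-z\rangle>0\}$$
is then nonempty. Since $\dim H_1\ge2$, it contains a vector $e$ not parallel to $\nu$. Choose $x$ with
$$\langle x-p,\nu\rangle=0,\qquad\langle x-z,e\rangle=0.$$
Let $C=\{v:\langle v-p,\nu\rangle\le0\}$. Using Lemma 2.2(ii) with $N=0$, let $T$ be the projection onto the line $z+\mathbb Re$. Then $x\in C$, $Tx=z\notin C$ and $P_Cz=p$. In particular $x\notin\bar\Gamma$.

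Put $g=q-x$ and $x^*=z-Re\in\bar\Gamma$. Since $\langle e,\nu\rangle>0$ and $\langle g,e\rangle=\langle q-z,e\rangle>0$, for large $R$ we have
$$x^*\in C,\qquad0<\|g\|^2\le s_1\langle g,q-x^*\rangle.$$
Let $d$ be a positive multiple of $\nu$ so large that $q-d\in C$, and put $y^*=x^*-d\in C$. Define
$$\mu_2D_2v=d,\qquad\mu_1D_1v=-d+\frac{\langle g,v-y^*\rangle}{\langle g,q-x^*\rangle}\,g.$$
The linear part of $\mu_1D_1$ is an orthogonal projection multiplied by a number in $(0,s_1]$. Thus each $D_i$ is $\eta_i$-inverse strongly monotone. Direct substitution gives $Gx^*=x^*$ and
$$Wx=P_C(I-\mu_1D_1)(q-d)=P_C(q-g)=x.$$
Step 4 again gives a stalling instance. ■

We turn to the convergence test in Theorem D.

**Theorem 3.2.** *Let $E=E_\sigma$ with $\sigma\le1$.*

*(a) In every instance, $\|y_n-z_n\|=o(\sqrt{\alpha_n})$ implies $x_n\to\bar x$.*

*(b) Suppose that $\sigma\notin[\sigma_-,\sigma_+]$ and $\dim H_1\ge3$. For every $\beta\in(0,1)$ there is an instance with $S$ nonexpansive, $K\equiv0$, $\bar x=0$ and*
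$$\alpha_n=\frac1{n+2},\qquad\beta_n=\beta,\qquad\gamma_n=0,$$
*in which, for some $c_1,c_2>0$,*
$$\|y_n-z_n\|\sim c_1n^{\beta-1},\qquad\|x_n\|\sim c_2n^{\beta-1/2}.$$
*For $\beta>\frac12$, the iterates are unbounded although $\|y_n-z_n\|\to0$. For $\beta=\frac12$, they converge to a point of $\Omega\setminus\{\bar x\}$ although $\|y_n-z_n\|=O(\sqrt{\alpha_n})$.*

*Proof.* (a) Since $y_n\in C$, we have $\|\nu_n\|\le\|y_n-z_n\|$. Thus (H2) of Step 2 holds.

(b) Use (3.13) with $t_0=1$, and write $\omega=\Lambda f$ with $\|f\|=1$ and $\Lambda>1$. Let $e_3$ be a unit vector orthogonal to $e_1,e_2$. The mappings $T$, $P_C$, $G$ and $W_\sigma$ commute with translations along $e_3$. In particular, $\mathbb Re_3\subseteq\bar\Gamma\cap\mathcal G$. Define
$$Sv=\frac{|\langle v,f\rangle|}{\Lambda}\,e_1+\sqrt{\langle v,e_3\rangle^2+(1-\Lambda^{-2})\langle v,f\rangle^2}\;e_3.$$
Its range lies in $[0,\infty)e_1+\mathbb Re_3\subseteq C$. The reverse triangle inequality gives
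$$\|Sv-Sv'\|^2\le\langle v-v',f\rangle^2+\langle v-v',e_3\rangle^2\le\|v-v'\|^2.$$
Since $\Lambda>1$, we have $Fix(S)=[0,\infty)e_3$. Hence $\Omega=[0,\infty)e_3$ and $\bar x=0$.

Put $\delta=1-\beta$ and $x_0=e_1+e_3$. By induction,
$$x_n=t_ne_1+h_ne_3,\qquad z_n=t_n\kappa e(\psi)+h_ne_3,\qquad y_n=(1-\alpha_n)(\Lambda t_nf+h_ne_3),$$
where $0<t_n\le1$, $h_n>0$ and
$$t_{n+1}=(1-\delta\alpha_n)t_n,\qquad h_{n+1}=\beta h_n+\delta(1-\alpha_n)\sqrt{h_n^2+(\Lambda^2-1)t_n^2}.$$
Thus $t_n\sim cn^{-\delta}$ for some $c>0$. The ratios $\zeta_n=h_n/t_n$ satisfy
$$\zeta_{n+1}-\zeta_n=\frac{\delta(1-\alpha_n)}{1-\delta\alpha_n}\cdot\frac{\Lambda^2-1}{\zeta_n+\sqrt{\zeta_n^2+\Lambda^2-1}}.$$
They increase and cannot have a finite limit. Consequently $\zeta_{n+1}^2-\zeta_n^2\to\delta(\Lambda^2-1)$, and
$$h_n=t_n\zeta_n\sim c\sqrt{\delta(\Lambda^2-1)}\;n^{\beta-1/2}.$$
This proves the statements about $x_n$. Finally $\alpha_nh_n=o(t_n)$, so
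$$\frac{y_n-z_n}{t_n}\to\Lambda f-\kappa e(\psi).$$
The limit is nonzero because $\Lambda>1>\kappa$. ■

The preceding examples use half-spaces and wedges. The next theorem shows that the nearest point rule can also fail on balls, boxes, orthants and simplices.

**Theorem 3.3.** *Let $E=0$ and fix the set $C$.*

*(a) If $C$ is affine or is contained in a line, then $x_n\to\bar x$ in every instance on $C$.*

*(b) If $C$ is any other finite-dimensional closed convex set and $s_1(1+s_2)\ge5$, then some instance on $C$ stalls. The inequality holds, for example, when $s_1,s_2\ge9/5$.*

*(c) Suppose that, for arbitrarily small $\varphi>0$, there are two points of $C$ whose tangent cones are half-spaces with outer normals at angle $\varphi$. This holds for a ball when $\dim H_1\ge2$. Then $x_n\to\bar x$ in every instance on $C$ if and only if (1.6) holds.*

*Proof.* (a) We verify (H1), using the notation of Step 1 with $x^*=\bar x$. If $C$ is affine, then $\tilde u\in C$. Hence $\langle\nu,\tilde u-p\rangle\le0$ and $\mathcal Q\ge0$.

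If $C$ lies in a line with unit direction $e$, then $P_Cv$ depends only on $\langle v,e\rangle$. The number $\langle D_2P_Cv,e\rangle$ is a nondecreasing, $\eta_2^{-1}$-Lipschitz function of $\langle v,e\rangle$. Therefore $D'v=\langle D_2P_Cv,e\rangle e$ is $\eta_2$-inverse strongly monotone on $H_1$, and
$$P_C(I-\mu_2D_2P_C)=P_C(I-\mu_2D')$$
is nonexpansive. Thus $\|w-x^*\|\le\|z-x^*\|$, and (3.3) gives (H1).

(b) Choose $y^*$ in the relative interior of $C$, and place the origin at a relative boundary point nearest to $y^*$. Let $V$ be the linear span of $C$, so that $\dim V\ge2$. The ball of $V$ with centre $y^*$ and radius $\|y^*\|$ lies in $C$, and $C$ has a supporting hyperplane in $V$ at $0$. Hence
$$\mathcal K_0=V\cap M_0,\qquad\mathcal K_1=V,$$
where $e_2=-y^*/\|y^*\|$ and $e_1\in V$ is a unit vector orthogonal to $e_2$.

Use (3.10) with $\chi=1$, $\varphi=\pi/2$ and $\tan\psi=\frac12$. By (3.11) with $\sigma=1$,
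$$\langle\omega,e_1\rangle=\kappa\Big\langle m,\,b_1e_1+\frac{s_1}2e_2\Big\rangle>\cos\psi\cdot\frac{s_1}2\Big(\frac{s_2}2\cos\psi+\sin\psi\Big)=\frac{s_1(1+s_2)}5\ge1.$$
Thus $\|Wx_t\|>\|x_t\|$ for small $t$, and Step 4 applies.

(c) Sufficiency follows from Theorem 3.1. If (1.6) fails, Case A of Step 5 applies with $\sigma=1$ for all small $\varphi>0$. Choose two points as in the hypothesis for such an angle, and take them as $0$ and $y^*$. For suitable $e_1,e_2$, their tangent cones are $M_0$ and $M_\varphi$. Formula (3.11) depends on $C$ only through these cones, so $Wx_t=\Lambda te_1+o(t)$ with $\Lambda>1$. Step 4 applies again. ■

## 4. Consequences

**Corollary 4.1.** *Let $E=0$ and $\dim H_1\ge3$. The following are equivalent.*

*(a) $(4-\xi L)(4-\mu_1/\eta_1-\mu_2/\eta_2)\ge4$.*

*(b) In every instance, $x_n\to\bar x$.*

*(c) In every instance, $\|y_n-z_n\|\to0$.*

*(d) In every instance, $\|y_n-z_n\|\to0$ implies $x_n\to\bar x$.*

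*Statements (a)–(c) are also equivalent in dimension two. They remain so if we consider only instances with $S=I$ and one prescribed choice of controls.*

*Proof.* By Theorem 3.1, (a) implies the other statements. Suppose that (a) fails. Then (d) fails by Theorem 3.2(b).

In Case A of Step 5, replace $P_{\partial M_\psi}$ by the firmly nonexpansive mapping $\Lambda^{-1}P_{\partial M_\psi}$. This divides $\kappa$ by $\Lambda$, so $We_1=e_1\ne Te_1$ for large $R$. With $S=I$, $K\equiv e_1$ and $x_0=e_1$, we get $x_n=y_n=e_1$ and $z_n=Te_1$ for any controls. Hence (b) and (c) fail. ■

For the nearest point rule in dimension at least three, the test of Theorem D is therefore redundant when (1.6) holds and insufficient when it fails. The examples of insufficiency satisfy the additional assumptions of Theorem D whenever $\xi L<1$.

The next corollary explains why the threshold does not appear for a single variational inequality.

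**Corollary 4.2.** *Let $E=E_\sigma$ with $0\le\sigma\le1$. If $\bar x=P_C(\bar x-\mu_2D_2\bar x)$, then $x_n\to\bar x$ for all $r,s_1,s_2\in(0,2)$. This applies when $D_1=0$, and to Verma's system $D_1=D_2$.*

*Proof.* With $x^*=\bar x$ in Step 1, we have $\tilde u=u\in C$. Thus $\mathcal Q\ge0$, and (H1) holds.

If $D_1=0$, every solution of (1.1) has $x^*=P_Cy^*=y^*$. If $D_1=D_2=D$, put $\eta=\max\{\eta_1,\eta_2\}$. Testing the two inequalities in (1.1) at $y^*$ and $x^*$, respectively, gives
$$\Big(\frac1{\mu_1}+\frac1{\mu_2}\Big)\|x^*-y^*\|^2\le\langle Dx^*-Dy^*,x^*-y^*\rangle\le\frac1\eta\|x^*-y^*\|^2.$$
Since $\mu_i<2\eta$, this forces $x^*=y^*$. ■

**Corollary 4.3.** *Let $\dim H_1\ge2$, and call a rule safe if $x_n\to\bar x$ in every instance.*

*(a) The rules $E_\sigma$ with $0\le\sigma\le1-s_2/2$ are always safe. The only fixed $\sigma$ that is safe for all $r,s_1,s_2\in(0,2)$ is $\sigma=0$.*

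*(b) The reflection rule $E_{-1}$ is safe if and only if $(4-r)(2-s_2)\ge4$.*

*(c) For every $\sigma\in\mathbb R$ and every nonzero $v\in H_1$, the rule $E_\sigma(z,p)+\|z-p\|v$ is not safe, whatever the step sizes.*

*Proof.* Apply Theorem 3.1. For (a), note that $b_2\le\sigma_+$ and that $\sigma_\pm\to0$ as $s_1,s_2\to2$. Part (b) is the inequality $\sigma_-\le-1$. For (c), choose $z-p\ne0$ orthogonal to $v$. ■

Part (c) applies in particular to $\sigma=1-s_2/2$. A perturbation of the inverse strongly monotone extension that vanishes on $C$ and has an arbitrarily small Lipschitz constant can therefore destroy convergence to a solution.

**Example 4.4.** Here is a stalling instance for the nearest point rule within the parameter range of Theorem D. Let $H_1=H_2=\mathbb R^2$, $A=I$, $B_2=0$ and $\xi\in(0,1)$. Let $B_1$ be the normal cone mapping of the line $\mathbb R(2,1)$, and let $\Pi$ be the projection onto $\mathbb R(1,-1)$. Take
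$$C=[0,\infty)\times(-\infty,0],\qquad\eta_1=\eta_2=1,\qquad\mu_1=\tfrac{15}8,\qquad\mu_2=\tfrac53,\qquad y^*=(0,-18),$$
$$D_1v=\Pi(v-y^*)+\tfrac8{15}y^*,\qquad D_2v=\Pi v+\tfrac35(2,18),\qquad S=I.$$
Then $\Omega=\{0\}$. Starting from $x=(15,0)$, we find
$$z=(12,6),\qquad P_Cz=(12,0),\qquad u=(0,-2),\qquad Wx=P_C(15,1)=(15,0).$$
With $K\equiv x$ and $x_0=x$, the iterates remain at $(15,0)$.

**Remark 4.5.** The endpoint $\sigma_-$ is sharp when $S$ and the controls range over all permitted choices. We do not claim that it is sharp for each fixed $S$. Rules that use further values of $D_2$, or more information about $C$ than $P_Cz$, are not covered by Theorem 3.1.

## References

[1] L.C. Ceng, C. Wang, J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67(2008) 375–390.

[2] R.U. Verma, On a new system of nonlinear variational inequalities and associated iterative algorithms, Math. Sci. Res. Hot-Line 3(8)(1999) 65–68.

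[3] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150(2011) 275–283.

[4] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13(2012) 759–775.

[5] K.R. Kazmi, S.H. Rizvi, An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping, Optim. Lett. 8(2014) 1113–1124.

[6] J. Deepho, Hybrid extragradient scheme for split variational inclusion in Hilbert spaces, Thai J. Math. 18(1)(2020) 143–165.

[7] Y. Yao, Y.C. Liou, S.M. Kang, Approach to common elements of variational inequality problems and fixed point problems via a relaxed extragradient method, Comput. Math. Appl. 59(2010) 3472–3480.

[8] S.M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17(1992) 691–714.

[9] D. Davis, W. Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25(2017) 829–858.

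[10] N. Ogura, I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, Numer. Funct. Anal. Optim. 23(2002) 113–137.

[11] P.L. Combettes, I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, J. Math. Anal. Appl. 425(2015) 55–70.

[12] X. Huang, E.K. Ryu, W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.

[13] P. Giselsson, W.M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

[14] S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, arXiv:1910.14185.

[15] S. Dey, C. Izuchukwu, A. Taiwo, S. Reich, New iterative algorithms for solving split variational inclusions, arXiv:2310.10205.

[16] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38(2000) 431–446.

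[17] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148(2011) 318–335.

[18] P.E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, Comput. Math. Appl. 59(2010) 74–79.

[19] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[20] G. Marino, H.K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, J. Math. Anal. Appl. 329(2007) 336–346.

[21] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013(2013), Article ID 942315.

[22] E.H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in: Contributions to Nonlinear Functional Analysis, Academic Press, 1971, 237–424.
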